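# Maximin Designs for Testing Degree of a Polynomial on an Arbitrary Set of Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ factors takes its levels in the same compact set $K\subset\mathbf R$ having more than $d$ points. For a polynomial response of degree $d$ we test whether all coefficients of degree exactly $d$ vanish. An approximate design is rated by its least non-centrality parameter over coefficient vectors of unit Euclidean norm. For an interval $K$, Malyutov showed that the best rating is the same for $n$ factors as for one. We find how far this extends. For two factors it holds for every $K$, and a maximin design is explicit. For three factors it fails already with four equally spaced levels. An explicit design loses at most a factor $\lfloor d/2\rfloor+1$ against the univariate value, whatever $n$ and $K$. Examples show that this factor cannot be replaced by $O(d^\gamma)$ with any $\gamma<1$.

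**Keywords**: maximin design, multinomial regression, non-centrality parameter, Chebyshev polynomials of a compact set, persymmetric Jacobi matrix.

## 1 Introduction.

A design for checking the degree of a response surface should detect every combination of the highest-order terms. The number of these terms grows quickly with the number of factors, so one expects the guaranteed sensitivity to decrease. On a cube it does not: by Theorem 4.1 of Malyutov [11], the product of univariate Chebyshev designs guarantees the same non-centrality parameter in every dimension.

That design uses the levels $\cos(j\pi/d)$, and the proof rests on trigonometric identities. Often only prescribed levels are available, say equally spaced ones, or some ranges of levels are excluded. We ask how much of the phenomenon survives for an arbitrary set of levels.

Section 2 collects the univariate facts. Exact solutions are found in section 3, and designs for any number of factors in section 4. The final section constructs sets of levels on which all designs are poor.

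Let us state the problem precisely. Fix $d\ge1$ and a compact set $K\subset\mathbf R$ with at least $d+1$ points. A *design* is a probability measure $\epsilon$ on $K^n$. For a polynomial $\eta$ of total degree at most $d$, let $\theta(\eta)=(\theta_\nu)_{|\nu|=d}$ be the vector of its coefficients at the monomials $x^\nu$ of degree $d$. With independent normal errors of unit variance, the $F$-test of $\theta=0$ has non-centrality parameter per observation

$$\Delta(\epsilon,\theta)=\min_{\eta:\ \theta(\eta)=\theta}\int\eta^2\,d\epsilon. \tag{1}$$

A design is *maximin* if it attains

$$v_n(K,d)=\max_\epsilon\ \min_{\|\theta\|=1}\Delta(\epsilon,\theta),$$

where $\|\theta\|$ is the Euclidean norm. The maximum exists by upper semicontinuity. Passing to marginals shows that $v_n$ does not increase with $n$.

Let $T_j$ be the monic polynomial of degree $j\le d$ deviating least from zero on $K$, and put $t_j=t_j(K)=\max_K|T_j|$. It is classical that $v_1=t_d^2$. We study the *loss*

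$$L_n(K,d)=t_d^2/v_n(K,d)\ge1.$$

The number of observations must be multiplied by $L_n$ to retain, with $n$ factors, the non-centrality guaranteed with one. In this notation the theorem of [11] gives $L_n([-1,1],d)=1$.

We prove the following.

(1) $L_2(K,d)=1$ for every $K$, a product design being maximin. For four equally spaced levels $L_3(K,3)>1$.

(2) $L_n(K,d)\le\lfloor d/2\rfloor+1$ for all $n$ and $K$. For $n\ge3$ also $L_n(K,d)\le((n+1)d)^{(n-2)/n}$.

(3) If $n\ge3$ and $\gamma<(n-2)/(n+1)$, then for infinitely many $d$ some set $K$ of $d+1$ levels has $L_n(K,d)>d^\gamma$.

Statements (2) and (3) determine the worst-case exponent:

$$\limsup_{d\to\infty}\ \frac{\log\ \sup_{n,K}L_n(K,d)}{\log d}=1.$$

For a fixed $n\ge3$ they place the corresponding exponent between $(n-2)/(n+1)$ and $(n-2)/n$. We do not determine its exact value.

The closest earlier result is the theorem of [11] just quoted. That theorem also covers testing the two highest degrees, which we do not consider. Its counterpart for the uniform norm on a cube follows from Visser's inequality [13]. Product designs on a cube under determinant criteria are studied in [5], [10], and the $E$-optimal value of the second-order model on a cube is shown in [4] not to depend on the dimension.

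On general product sets, [1] bounds extremal polynomials with a given leading monomial in terms of logarithmic capacity, which vanishes for finite sets. In [6] the *sum* of the leading coefficients is normalized, and the problem reduces to a diagonal of the region. The polynomials behind (3) vanish on that diagonal. For general $K$, mixing the designs suited to the individual monomials gives only $L_n\le\binom{n+d-1}{d}$.

## 2 Univariate Case and Auxiliary Results.

For a finite set $Z\subset\mathbf R$ put $\omega_Z(x)=\prod_{z\in Z}(x-z)$. For a probability measure $\alpha$ on $K$ put

$$h_j(\alpha)=\min\Big\{\int Q^2d\alpha:\ Q\text{ monic of degree }j\Big\}.$$

In particular $h_0=t_0=1$.

By the alternation theorem there is a set $Z\subset K$ of $d+1$ points on which $S=T_d/t_d$ takes the values $\pm1$ alternately. The divided difference $\sum_{z\in Z}f(z)/\omega_Z'(z)$ of a polynomial $f$ of degree at most $d$ is its coefficient at $x^d$. Taking $f=T_d$, we see that $S=\operatorname{sign}\omega'_Z$ on $Z$ and

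$$\frac1{t_d}=\sum_{z\in Z}\frac1{|\omega_Z'(z)|}. \tag{2}$$

If $K$ has exactly $d+1$ points, then $Z=K$.

Let $\mu=\mu_d$ be the design with weights $t_d/|\omega'_Z(z)|$ at the points of $Z$. This is the optimal design of Kiefer and Wolfowitz [9] for the highest coefficient. For $\deg f\le d$ it satisfies

$$\int Sf\,d\mu=t_d\cdot(\text{coefficient of }f\text{ at }x^d). \tag{3}$$

Write $h_j=h_j(\mu)$, and let $p_0,\dots,p_d$ be the orthonormal polynomials of $\mu$, with leading coefficients $h_j^{-1/2}$.

The next lemma is the known persymmetry of the Jacobi matrix of $\mu$ (see [3] and [7, section 3]). We include its short proof.

**Lemma 2.1.** *For $0\le j\le d$ we have $Sp_j=p_{d-j}$ on $Z$, and $h_jh_{d-j}=t_d^2$.*

**Proof.** The function $Sp_j$ has unit norm in $L^2(\mu)$. By (3) it is orthogonal to $p_i$ for $i<d-j$. By induction on $j$ it is also orthogonal to $p_{d-i}=Sp_i$ for $i<j$. Thus $Sp_j=\pm p_{d-j}$. Finally, (3) gives $\int Sp_jp_{d-j}\,d\mu=t_d(h_jh_{d-j})^{-1/2}>0$, so this number equals 1. ∎

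Substituting $\eta=T_d(x_1)$ in (1) gives $v_n\le t_d^2$. Since $h_d=t_d^2$, we recover $v_1=t_d^2$.

For a product design $\xi=\alpha_1\times\dots\times\alpha_n$ put $H_\nu(\xi)=\prod_ih_{\nu_i}(\alpha_i)$. The product of $n$ copies of $\alpha$ is denoted by $\alpha^n$.

**Lemma 2.2.**

(1) *For a product design, $\Delta(\xi,\theta)=\sum_\nu H_\nu(\xi)\theta_\nu^2$.*

(2) *For a finite mixture $\epsilon=\sum c_\xi\,\xi$ of product designs,*
$$\min_{\|\theta\|=1}\Delta(\epsilon,\theta)\ge\min_{|\nu|=d}\ \sum_\xi c_\xi H_\nu(\xi).$$

(3) *If polynomials $F_1,\dots,F_N$ of degree $d$ have $\|\theta(F_i)\|\ge1$, then*
$$v_n(K,d)\le N^{-1}\max_{K^n}\sum_iF_i^2.$$

**Proof.** A monic polynomial $P_{i,j}$ attaining $h_j(\alpha_i)$ is orthogonal under $\alpha_i$ to all polynomials of lower degree. Hence $P_\nu=\prod_iP_{i,\nu_i}(x_i)$, $|\nu|=d$, is orthogonal under $\xi$ to each monomial of degree at most $d$ other than $x^\nu$. So the $P_\nu$ are mutually orthogonal, and $\sum\theta_\nu P_\nu$ attains the minimum in the definition of $\Delta$. This proves the first statement.

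The second holds because $\Delta$ is concave in the design. For the third, add the inequalities $v_n\le\int F_i^2d\epsilon$, valid for a maximin $\epsilon$. ∎

## 3 Exact Solutions for Two Factors and for Four Levels.

**Theorem 3.1.** *For every compact $K\subset\mathbf R$ with more than $d$ points, $\mu\times\mu$ is a maximin design on $K^2$, and $\Delta(\mu\times\mu,\theta)=t_d^2\|\theta\|^2$ for all $\theta$. Thus $L_2(K,d)=1$.*

**Proof.** By Lemma 2.1, $H_\nu(\mu\times\mu)=t_d^2$ for every $\nu=(j,d-j)$. Apply Lemma 2.2(1) and the bound $v_2\le t_d^2$. ∎

**Remarks**

(1) For $K=\{0,1,\dots,d\}$ formula (2) gives $t_d=d!/2^d$. The maximin design puts weight $4^{-d}\binom di\binom dj$ at the point $(i,j)$.

(2) For $K=[-1,1]$ we have $t_d=2^{1-d}$ and $h_j=2^{1-2j}$ for $0<j<d$. So $H_\nu(\mu^n)=2^{r-2}t_d^2$ when $\nu$ has $r\ge2$ nonzero entries. This is the computation of [11]. By Theorem 3.1 the equality at $r=2$ is common to all sets of levels. The inequality $H_\nu\ge t_d^2$ for $r\ge3$ is not, and its failure may be impossible to repair by any other design.

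**Proposition 3.2.** *Let $K=\{\pm1,\pm b\}$, $b>1$, and $n\ge3$. Then $L_n(K,3)=1$ if and only if $b\le(3+\sqrt5)/2$. In particular, $L_n(K,3)>1$ for equally spaced levels ($b=3$).*

**Proof.** Here $t_3=b(b-1)$, the measure $\mu$ is symmetric, and $\mu\{\pm b\}=1/(b+1)$. Thus $h_1=b$, and $p_1$, $p_2$ are proportional to $x$, $x^2-b$. The condition on $b$ is equivalent to $b^3\ge t_3^2$. If it holds, then $H_\nu(\mu^n)\ge t_3^2$ for all $\nu$, and $L_n=1$.

Conversely, let $L_n=1$. Then $L_3=1$, so for some design $\epsilon$ on $K^3$ the quadratic form
$$\Phi(f)=\int f^2d\epsilon-t_3^2\|\theta(f)\|^2$$
is nonnegative on polynomials of degree at most 3. A zero of a nonnegative form lies in its kernel. Hence $\Phi(f)=0$ implies $\int fg\,d\epsilon=0$ whenever $\theta(g)$ is orthogonal to $\theta(f)$.

We have $\Phi(S(x_i))=0$. For $i\ne j$, $1\le a\le3$ and $0\le c\le a$, Lemma 2.1 therefore gives
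$$\int p_a(x_i)p_c(x_j)\,d\epsilon=\int S(x_i)\cdot p_{3-a}(x_i)p_c(x_j)\,d\epsilon=0.$$
Thus all two-dimensional marginals of $\epsilon$ equal $\mu\times\mu$. Consequently $\Phi((x_1^2-b)x_2)=h_2h_1-t_3^2=0$. Taking $g=x_2(x_3^2-b)$ we get
$$0=\int(x_1^2-b)\,x_2^2\,(x_3^2-b)\,d\epsilon=\int x_1^2x_2^2x_3^2\,d\epsilon-b^3.$$
Now $\Phi(x_1x_2x_3)\ge0$ reads $b^3\ge t_3^2$. ∎

## 4 Multinomial Regression in Any Number of Factors.

In the last example $H_{(1,1,1)}(\mu^3)/t_3^2=b/(b-1)^2$, which is arbitrarily small for large $b$. So $\mu^n$ has to be supplemented by other designs. We use the probability measures

$$d\pi_s=p_s^2\,d\mu,\qquad 0\le s\le d.$$

Here $\pi_0=\mu$, and $\pi_s=\pi_{d-s}$ by Lemma 2.1. Put $q=\lfloor d/2\rfloor+1$.

**Theorem 4.1.** *Let $K\subset\mathbf R$ be any compact set with more than $d$ points.*

(1) *For every $n$ the design $\epsilon^*=q^{-1}\sum_{s=0}^{q-1}\pi_s^n$ satisfies $\Delta(\epsilon^*,\theta)\ge t_d^2\|\theta\|^2/q$. Thus $L_n(K,d)\le\lfloor d/2\rfloor+1$.*

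(2) *For $n\ge3$ we have $L_n(K,d)\le((n+1)d)^{(n-2)/n}$.*

**Remark.** In terms of approximation theory, every real polynomial $\eta$ of degree $d$, in any number of variables, satisfies
$$\max_{K^n}|\eta|\ge q^{-1/2}\,t_d(K)\,\|\theta(\eta)\|.$$
For two variables the factor $q^{-1/2}$ can be dropped, by Theorem 3.1.

The proof uses the fact that one measure $\pi_s$ controls the increments of $\varphi(s)=\log h_s$ on both sides of $s$.

**Lemma 4.1.** *If $s+j\le d$, then $h_j(\pi_s)\ge h_{s+j}/h_s$. If $j\le s\le d$, then $h_j(\pi_s)\ge h_s/h_{s-j}$.*

**Proof.** Let $Q$ be monic of degree $j$. Comparing leading coefficients, we find in the two cases
$$\int (Qp_s)\,p_{s+j}\,d\mu=(h_{s+j}/h_s)^{1/2},\qquad \int p_s\,(Qp_{s-j})\,d\mu=(h_s/h_{s-j})^{1/2}.$$
By the Cauchy–Schwarz inequality, the square of either integral is at most $\int Q^2p_s^2\,d\mu$. ∎

**Proof of Theorem 4.1.** Fix $\nu$ with $|\nu|=d$. For $I\subset\{1,\dots,n\}$ put $s_I=\sum_{i\in I}\nu_i$. Lemma 4.1 gives

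$$\log H_\nu(\pi_{s_I}^n)\ge\sum_{i\in I}\big[\varphi(s_I)-\varphi(s_{I\setminus\{i\}})\big]+\sum_{i\notin I}\big[\varphi(s_{I\cup\{i\}})-\varphi(s_I)\big]. \tag{4}$$

We average these increments as in the definition of the Shapley value [12]. Let $\bar\varphi_k$ be the mean of $\varphi(s_I)$ over the sets with $|I|=k$, and let $\beta_k=\bar\varphi_k-\bar\varphi_{k-1}$ for $1\le k\le n$. Then

$$\beta_1+\dots+\beta_n=\varphi(d)-\varphi(0)=\log t_d^2. \tag{5}$$

Put $A=\log\max_{0\le s<q}H_\nu(\pi_s^n)$. Since $\pi_s=\pi_{d-s}$, the left side of (4) never exceeds $A$. Averaging (4) over $|I|=k$ we obtain

$$A\ge k\beta_k+(n-k)\beta_{k+1},\qquad k=0,\dots,n, \tag{6}$$

where terms with coefficient zero are omitted. In the sum of these $n+1$ inequalities each $\beta_k$ has coefficient $k+(n-k+1)=n+1$. Hence $A\ge\log t_d^2$ by (5). This holds for every $\nu$, and the first statement follows from Lemma 2.2(2).

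For the second statement we enlarge the mixture. For $1\le s\le d$, let $\xi_{i,s}$ be the product design whose $i$-th factor is $\mu_s$, the design of section 2 for degree $s$, and whose other factors are $\pi_s$. Put $\xi_{i,0}=\mu^n$. These designs and the $\pi_s^n$ form a family $\mathcal F$ of at most $nd+q\le(n+1)d$ members. Let $A'=\log\max_{\xi\in\mathcal F}H_\nu(\xi)$. Then $A'\ge A$, so (6) holds with $A'$ in place of $A$.

Multiplying a monic polynomial attaining $h_j$ by $T_s$ shows that $t_s^2\ge h_{s+j}/h_j$ for $s+j\le d$. Also $h_s(\mu_s)=t_s^2$. With Lemma 4.1 this gives, for every $i$,
$$A'\ge\log H_\nu(\xi_{i,\nu_i})\ge\frac1{n-1}\sum_{j\ne i}\big[\varphi(\nu_i+\nu_j)-\varphi(\nu_j)\big]+\sum_{j\ne i}\big[\varphi(\nu_i+\nu_j)-\varphi(\nu_i)\big].$$
Averaging over $i$ yields $A'\ge n\beta_2$. By Lemma 2.1, $\bar\varphi_k+\bar\varphi_{n-k}=\log t_d^2$, so $\beta_k=\beta_{n+1-k}$. Hence also $A'\ge n\beta_{n-1}$.

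Multiply these two bounds on $A'$ by $(n-1)/n$, and add to them the inequalities (6) for $2\le k\le n-2$. The result is
$$\frac{(n+1)(n-2)}n\,A'\ge(n+1)(\beta_2+\dots+\beta_{n-1})=(n+1)(\log t_d^2-2\beta_1).$$
Since $n\beta_1=\log H_\nu(\mu^n)$, this means
$$H_\nu(\mu^n)^{2/n}\,\Big(\max_{\xi\in\mathcal F}H_\nu(\xi)\Big)^{(n-2)/n}\ge t_d^2.$$

Give weight $2/n$ to $\mu^n$ and spread the remaining weight equally over $\mathcal F$. By the inequality of arithmetic and geometric means, this mixture has $\sum c_\xi H_\nu(\xi)\ge t_d^2\,|\mathcal F|^{-(n-2)/n}$ for every $\nu$. Lemma 2.2(2) completes the proof. ∎

## 5 Sets of Levels with Large Loss.

**Theorem 5.1.** *Let $n\ge3$ and $0<\gamma<(n-2)/(n+1)$. For infinitely many $d$ there is a set $K\subset\mathbf R$ of $d+1$ points with $L_n(K,d)>d^\gamma$.*

The set $K$ will consist of $g$ tight clusters. We construct nearly $g^n$ polynomials with $\|\theta\|\ge1$, each of size $O(g\,t_d)$, which are concentrated on different parts of $K^n$. By Lemma 2.2(3) the loss is then at least about $g^{n-2}$, while the degree is only about $g^{n+1}$.

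The first lemma forms the clusters. It is a variant of the familiar passage to a polynomial preimage (see, e.g., [8]), with a different set in each cluster.

Let $U\subset\mathbf R$ have $g$ points, and for each $u\in U$ let $K_u\subset\mathbf R$ have $D$ points. For small $\delta>0$ and $y\in K_u$, the equation $\omega_U(x)=\delta y$ has a unique root near $u$, namely
$$x(u,y)=u+\delta y/\omega_U'(u)+O(\delta^2).$$
Put $K_u^\delta=\{x(u,y):y\in K_u\}$ and $K^\delta=\bigcup_uK_u^\delta$. The set $K^\delta$ has $gD$ points.

**Lemma 5.1.** *As $\delta\to0$:*

(1) $\displaystyle\delta^{1-D}\,t_{gD-1}(K^\delta)\to\Big(\sum_{u\in U}\frac1{|\omega'_U(u)|\,t_{D-1}(K_u)}\Big)^{-1}$;

(2) *for $0\le j<D$ there are monic polynomials $Q_j=Q_j^\delta$ of degree $gj$ such that $\delta^{-j}\max_{K_u^\delta}|Q_j|\to t_j(K_u)$ for every $u\in U$.*

**Proof.** Separating the points of the same cluster from the others, we get
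$$\omega'_{K^\delta}(x(u,y))\sim\Big(\frac{\delta}{\omega_U'(u)}\Big)^{D-1}\omega'_{K_u}(y)\cdot\omega'_U(u)^D=\delta^{D-1}\,\omega'_U(u)\,\omega'_{K_u}(y).$$
The first statement follows from formula (2), applied to $K^\delta$ and to each $K_u$.

Let $y^j+\sum_{i<j}c_{ui}y^i$ attain $t_j(K_u)$. Choose polynomials $C_i$ of degree less than $g$ with $C_i(u)=c_{ui}$ for all $u\in U$, and put
$$Q_j=\omega_U^j+\sum_{i<j}\delta^{j-i}C_i\,\omega_U^i.$$
This polynomial is monic of degree $gj$, and $\delta^{-j}Q_j(x(u,y))\to y^j+\sum_{i<j}c_{ui}y^i$. ∎

Next we construct sets for which $\log t_j$ is nearly a prescribed linear function of the digits of $j$. Fix an integer $B\ge2$. For a digit vector $a\in\{0,\dots,B-1\}^k$ put $[a]=\sum_la_lB^{l-1}$. Let $a^*=(B-1,\dots,B-1)$, so that $[a^*]=B^k-1$.

**Lemma 5.2.** *For every finite $\Lambda\subset\mathbf R^k$ there are a vector $\rho\in\mathbf R^k$ and sets $K(\lambda)\subset\mathbf R$, $\lambda\in\Lambda$, of $B^k$ points each, such that for all $\lambda\in\Lambda$ and all digit vectors $a$*
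$$t_{[a]}(K(\lambda))\le3^ke^{\langle\rho+\lambda,\,a\rangle},\qquad t_{[a^*]}(K(\lambda))\ge e^{\langle\rho+\lambda,\,a^*\rangle}.$$

**Proof.** We use induction on $k$. For $k=0$ take a single point. For $k\ge1$ write $\lambda=(\lambda_1,\lambda')$ and $a=(a_1,a')$, so that $[a]=a_1+B[a']$. Let $\rho'$ and the sets $K(\lambda')$ be given by the induction hypothesis. The set
$$U=\Big\{2e^{\lambda_1}\cos\frac{i\pi}{B-1}:\ 0\le i\le B-1\Big\}$$
satisfies $t_j(U)\le2e^{j\lambda_1}$ for $j\le B-1$, with equality for $j=B-1$, by the properties of the classical Chebyshev polynomials.

Apply Lemma 5.1 to this $U$, with $K_u=K(\lambda')$ for all $u$. Multiplying $Q_{[a']}$ by a monic polynomial attaining $t_{a_1}(U)$ gives
$$\limsup_{\delta\to0}\ \delta^{-[a']}\,t_{[a]}(K^\delta)\le2e^{a_1\lambda_1}\,t_{[a']}(K(\lambda')).$$
For $a=a^*$ the limit exists and equality holds, by Lemma 5.1(1) and formula (2).

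Since $1<2<3$, we can take $K(\lambda)=K^\delta$ with one sufficiently small $\delta$ for all $\lambda\in\Lambda$. The factor $\delta^{[a']}$ is absorbed by setting $\rho=\big(0,\ \rho'+(1,B,\dots,B^{k-2})\log\delta\big)$. ∎

Finally we need many small sets of clusters, each singled out by linear forms. We combine evaluation of polynomials, as in Reed–Solomon codes, with Behrend's device [2] of restricting integer vectors to spheres.

Put $m=\binom n2+1$, and fix an integer $r\ge1$. From now on $C$ denotes positive constants depending only on $n$ and $r$.

**Lemma 5.3.** *For every integer $R\ge1$ there are a nonempty set $W\subset\{1,\dots,R\}^{nr}$, a finite set $U\subset[2,2m+1]$, $m$-point sets $E(w)\subset U$ for $w\in W$, and linear forms $f_u$ on $\mathbf R^{nr}$ for $u\in U$, such that:*

(1) $|W|\ge R^{nr-2m}/C$ *and* $|U|\le CR^r$;

(2) *the points of each $E(w)$ are at least 1 apart, and any $n$ distinct points of $U$ are contained in $E(w)$ for at most one $w\in W$;*

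(3) *for $w\in W$ we have $f_u(w)=1$ if $u\in E(w)$, and $f_u(w)<1$ otherwise.*

**Proof.** Write $w=(w_1,\dots,w_n)$ with $w_i\in\mathbf R^r$, and put
$$\ell_j(w)=w_1+jw_2+\dots+j^{n-1}w_n,\qquad j=1,\dots,m.$$
On $\{1,\dots,R\}^{nr}$ the numbers $\|\ell_j(w)\|^2$ are positive integers not exceeding $CR^2$. Hence there is a subset $W$ of size at least $R^{nr-2m}/C$ on which each of them has a constant value $c_j$.

There are at most $CR^r$ distinct pairs $(j,\ell_j(w))$ with $w\in W$. Represent them by distinct real numbers, placing a pair $(j,y)$ in $[2j,2j+1]$. These numbers form $U$. Let $E(w)$ consist of the $m$ numbers representing the pairs $(j,\ell_j(w))$.

Distinct points of $E(w)$ have distinct indices $j$. So they are at least 1 apart, and any $n$ of them determine $w$ by polynomial interpolation.

If $u$ represents $(j,y)$, put $f_u(w)=\langle y,\ell_j(w)\rangle/c_j$. For $w\in W$ both vectors have squared length $c_j$. Thus $f_u(w)\le1$, with equality exactly when $\ell_j(w)=y$. ∎

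**Proof of Theorem 5.1.** Choose $r$ so large that

$$(n-2)r-2m>\gamma\,\big((n+1)r+1\big). \tag{7}$$

For a given $R$ take the objects of Lemma 5.3, and put
$$g=|U|,\qquad B=(n-1)R+1,\qquad k=nr+1,\qquad D=B^k,\qquad d=gD-1.$$
For $w\in W$ define the digit vectors $b(w)=(w,0)$ and $a(w)=a^*-(n-1)b(w)$. They satisfy $[a(w)]+(n-1)[b(w)]=D-1$.

*The levels.* By Lemma 5.3(3) we can fix $M>0$ such that

$$e^{2M(f_u(w)-1)}\le1/|W|\qquad\text{for all }w\in W,\ u\in U\setminus E(w). \tag{8}$$

For $u\in U$ define $\lambda_u\in\mathbf R^k$ as follows. Its first $nr$ coordinates are the coefficients of the form $Mf_u$, and its last coordinate is determined by the second of the equations

$$\langle\lambda_u,b(w)\rangle=Mf_u(w),\qquad e^{\langle\lambda_u,a^*\rangle}=1/|\omega'_U(u)|. \tag{9}$$

Apply Lemma 5.2 to these vectors, and put $K_u=K(\lambda_u)$ and $\tau=e^{\langle\rho,a^*\rangle}$. Form $K^\delta$ from $U$ and the sets $K_u$. We have $|\omega_U'(u)|\,t_{D-1}(K_u)\ge\tau$ for every $u$, so Lemma 5.1(1) gives

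$$\lim_{\delta\to0}\delta^{1-D}\,t_d(K^\delta)\ge\tau/g. \tag{10}$$

*The polynomials.* Let $V(x)=\prod_{i<j}(x_j-x_i)$, a form of degree $m-1$ in $n$ variables. For $w\in W$ put
$$F_w(x)=V(x)\ \omega_{U\setminus E(w)}(x_1)\ Q_{[a(w)]}(x_1)\prod_{i=2}^nQ_{[b(w)]}(x_i).$$
Its degree is $(m-1)+(g-m)+g(D-1)=d$. Its leading form is $V$ times a monomial, so $\|\theta(F_w)\|\ge1$.

*Their size.* Fix $u_1,\dots,u_n\in U$, and let $G_w$ be the upper limit, as $\delta\to0$, of
$$\delta^{1-D}\max\big\{|F_w(x)|:\ x\in K^\delta_{u_1}\times\dots\times K^\delta_{u_n}\big\}.$$
By Lemma 5.1(2), Lemma 5.2 and (9),
$$G_w\le3^{kn}\,\tau\ |V(u_1,\dots,u_n)|\ \frac{|\omega_{U\setminus E(w)}(u_1)|}{|\omega'_U(u_1)|}\ \exp\Big(M\sum_{i=2}^n\big(f_{u_i}(w)-f_{u_1}(w)\big)\Big).$$

Thus $G_w=0$ unless $u_1,\dots,u_n$ are distinct and $u_1\in E(w)$. In that case $f_{u_1}(w)=1$, and the fraction equals $1/|\omega'_{E(w)}(u_1)|\le1$. Also $3^{kn}|V(u_1,\dots,u_n)|\le C$. Therefore
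$$G_w^2\le C\tau^2\exp\Big(2M\sum_{i=2}^n\big(f_{u_i}(w)-1\big)\Big).$$

All terms of the last sum are nonpositive. By Lemma 5.3(2), at most one $w$ has all the distinct points $u_i$ in $E(w)$. For every other $w$ we get $G_w^2\le C\tau^2/|W|$ from (8). Hence $\sum_wG_w^2\le2C\tau^2$ for each of the finitely many choices of $u_1,\dots,u_n$. By Lemma 2.2(3),

$$\limsup_{\delta\to0}\ \delta^{2-2D}\,v_n(K^\delta,d)\le 2C\tau^2/|W|. \tag{11}$$

Comparing (10) and (11), we find that for all sufficiently small $\delta$ the set $K=K^\delta$ of $d+1$ points satisfies
$$L_n(K,d)\ge\frac{|W|}{Cg^2}\ge\frac{R^{(n-2)r-2m}}{C},$$
with new constants $C$. On the other hand, $R\le d\le CR^{(n+1)r+1}$. By (7), $L_n(K,d)>d^\gamma$ for all large $R$, and these values of $R$ give infinitely many degrees $d$. ∎
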